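# Exact Approximation Thresholds for the Multi-Item Newsvendor with Partitioned Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Sim, and Uichanco (2018) describe asymmetric, dependent demands through the first and second moments of their deviations above and below the mean. We determine how well the resulting distributionally robust newsvendor problem can be solved in polynomial time. The setting is expected holding and backorder cost, unconstrained orders, and a common critical ratio $\beta$, and we assume $\mathrm P\ne\mathrm{NP}$. The best approximation ratio is an explicit number $R(\beta)$, attained by a closed-form rule that uses no joint information. For identical items with any fixed nondegenerate rational marginal statistics, the best guarantee, relative or additive, equals the minimax regret of a single item. The obstacle is computational: in the hard instances, the joint statistics almost determine the average marginal distribution, even under small constant errors. We then classify the models that record all mixed moments, up to a fixed order of at least two, of demand and fixed piecewise polynomial features. With unrestricted support and only ordinary moments of order at most three, Scarf's orders are within a factor 1.58 of optimal. In every other such model, including mean and covariance with nonnegative demand, the best ratio is $1/\min(\beta,1-\beta)$, attained by ordering the means.

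**Keywords:** inventory • distributionally robust optimization • moment problems • minimax regret • hardness of approximation

## 1. Introduction

A newsvendor stocks $n$ items before demand is known. Each unit of item $i$ that is short costs $b_i>0$, and each unit left over costs $h_i>0$. If the demand $\tilde{\mathbf d}$ has joint distribution $f$, the order $\mathbf q$ has expected cost

$$C_f(\mathbf q)=E_f\sum_{i=1}^n\Big(b_i(\tilde d_i-q_i)^++h_i(q_i-\tilde d_i)^+\Big).$$

The expected profit is $\sum_i b_im_i-C_f(\mathbf q)$, where $m_i$ is the mean demand. With $f$ known, the firm orders the quantile of each demand at its critical ratio $b_i/(b_i+h_i)$. With only some statistics of $f$ known, it can form the set $\mathcal F$ of distributions that match them and solve

$$W^*=\min_{\mathbf q\in\mathbb R^n}W(\mathbf q),\qquad W(\mathbf q)=\sup_{f\in\mathcal F}C_f(\mathbf q).\tag{1}$$

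For nonnegative demand, a negative order can be raised to zero without increasing the cost.

Natarajan et al. (2018) sought statistics that are both informative and computationally usable. They proposed the *second-order partitioned statistics*: the mean $\mathbf m$ and all first and second moments of

$$\big((\tilde{\mathbf d}-\mathbf m)^+,\ (\mathbf m-\tilde{\mathbf d})^+\big).$$

They derived a semidefinite relaxation of (1) and reported gains over covariance information on simulated and industrial data.

The cost depends only on the marginal distributions, so joint statistics help only by ruling out marginals. Partitioned statistics can do this so well that a single distribution remains (Proposition 3.1). We ask how much of this information an efficient algorithm can be guaranteed to use.

An algorithm receives a rational table of statistics for which $\mathcal F$ is nonempty. It has *ratio* $\rho$ if it always returns $\mathbf q$ with $W(\mathbf q)\le\rho W^*$. The *threshold* of a class of instances is the infimum of the ratios of deterministic polynomial-time algorithms. Our contributions are listed below. The statements about ratios concern a common rational critical ratio $\beta$, and the lower bounds assume $\mathrm P\ne\mathrm{NP}$.

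1. *A closed-form rule that is optimal among efficient algorithms.* The threshold for partitioned statistics is the number $R(\beta)$ in Theorem 2.1. It is attained by shifting each mean by a fixed multiple of the item's mean absolute deviation (Theorem 3.3). For $\beta\ge2\sqrt2-2\approx0.83$, the threshold is the same even if the algorithm also receives the data behind the statistics (Theorem 3.4).

2. *A link between maximin ordering and minimax regret.* For identical items with fixed nondegenerate rational marginal statistics, the best efficient guarantee for the joint problem (1) is exactly the single-item minimax regret (Theorem 3.3). This holds for cost ratios and for additive losses in profit.

3. *Statistics that determine the demand distribution and conceal it.* Take any two finitely supported rational distributions with the same single-item statistics. We construct joint statistics that force the average marginal close to one of them, although no efficient algorithm can always tell which (Theorem 3.2).

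4. *A classification of moment models.* Among the models of Section 4, the same concealment follows from any support restriction, any nonaffine feature, or fourth moments. In the remaining models, Scarf's orders have ratio at most 1.58 (Theorem 4.1).

These are worst-case results, and the hard instances contain strongly dependent items. They do not rule out gains from joint statistics on particular data sets.

### 1.1. Literature Review

Scarf (1958) solved the single-item problem with known mean and variance, and Ben-Tal and Hochman (1976) treated the mean absolute deviation. Yue et al. (2006), Perakis and Roels (2008), and Zhu et al. (2013) replaced the maximin objective by absolute or relative regret. Cristi et al. (2026) showed that even the full moment sequence may give no useful profit guarantee. Their obstacle is a lack of information. In our hard instances the information is present, and the difficulty lies in computing with it.

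For many items, Gallego and Moon (1993) used marginal means and variances. Hanasusanto et al. (2015) proved NP-hardness with covariance information, and Natarajan and Teo (2017) developed semidefinite relaxations. Ardestani-Jaafari and Delage (2016) obtained a tractable model that omits cross moments.

The closest precedent for our classification is Bertsimas and Popescu (2005). They showed that exact probability bounds are NP-hard with two moments on the nonnegative orthant and with four moments on the whole space. Pitowsky (1991) proved that recognizing the pairwise moments of binary variables is NP-complete. These hardness results concern exact computation and do not determine approximation ratios for orders.

Our reduction borrows several ideas. Secret sharing, used to make a few bits reveal nothing about a satisfying assignment, comes from zero-knowledge proofs (Dwork et al. 1992). Broadbent and Grilo (2022) used such local simulation to prove hardness of a quantum marginal problem. Lemma A.1 is a variant of the long code of Bellare et al. (1998). We also use the PCP theorem (Arora et al. 1998) and the two-formula argument of Even et al. (1984). Our conclusion resembles the computational uselessness of Austrin and Håstad (2013), and Theorem 4.1(a) uses Gaussian sampling in the spirit of Nesterov (1998).

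## 2. Ordering a Single Item Using Partitioned Statistics

Scale the costs so that $b=\beta$ and $h=1-\beta$, and put $\tau=\min(\beta,1-\beta)$. Write $x^-=(-x)^+$ and

$$c(x)=\beta x^++(1-\beta)x^-,\qquad C_g(q)=E_g\,c(\tilde d-q),\qquad C_g^*=\min_qC_g(q).$$

Let $\tilde z=\tilde d-m$. The *profile* of $g$ is $\theta=(m,\bar m,v_+,v_-)$, where $\bar m=E\tilde z^+=E\tilde z^-$ and $v_\pm=E(\tilde z^\pm)^2$. An order below the mean has expected shortage at least $\bar m$, and an order above it has expected surplus at least $\bar m$. Hence

$$\tau\bar m\le C_g^*\le C_g(m)=\bar m.\tag{2}$$

A profile is *nondegenerate* if $(\bar m,\bar m,v_+,v_-)$ is interior to the convex hull of the points $(z^+,z^-,(z^+)^2,(z^-)^2)$ with $z\ge-m$. Every nonnegative distribution with a density and finite variance has such a profile. The relative and absolute minimax regrets are

$$R_\theta=\min_q\sup_g\frac{C_g(q)}{C_g^*},\qquad \Delta_\theta=\min_q\sup_g\big(C_g(q)-C_g^*\big),$$

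where $g$ ranges over the nonnegative distributions with profile $\theta$. A distribution is *rational* if it is supported on finitely many rational points with rational probabilities.

### 2.1. A Closed-Form Ordering Rule

**Theorem 2.1.** *For $\beta\ge1/2$, define*

$$(t(\beta),R(\beta))=\begin{cases}\left(\dfrac{\beta-\tau}{\beta^2+\tau^2},\ \dfrac1{\beta^2+\tau^2}\right),&\frac12\le\beta\le\frac23,\\[3mm]\left(\dfrac{\beta}{\tau(4-\beta)},\ \dfrac4{\beta(4-\beta)}\right),&\frac23\le\beta\le2\sqrt2-2,\\[3mm]\left(\dfrac1{2\sqrt\tau-\tau},\ \dfrac1{2\sqrt\tau-\tau}\right),&2\sqrt2-2\le\beta<1.\end{cases}$$

*For $\beta<1/2$, put $t(\beta)=-t(1-\beta)$ and $R(\beta)=R(1-\beta)$. Every distribution $g$ with finite mean satisfies*

$$C_g\big(m+t(\beta)\bar m\big)\le R(\beta)\,C_g^*.$$

*Conversely, for every $\rho<R(\beta)$ there are rational nonnegative distributions $g_0,g_1$ with the same profile such that no order satisfies $C_{g_s}(q)\le\rho C_{g_s}^*$ for both $s$.*

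*Proof.* Given in Section A.1. □

**Table 1.** The order $m+t(\beta)\bar m$ and its guarantee

| $\beta$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $t(\beta)$ | 0 | 0.71 | 1.25 | 1.88 | 2.52 | 5.26 |
| $R(\beta)$ | 2 | 1.73 | 1.56 | 1.88 | 2.52 | 5.26 |
| $1/\tau$ (ordering the mean) | 2 | 3.33 | 5 | 10 | 20 | 100 |

### 2.2. Conservatism of the Semidefinite Order

For $\beta\ne1/2$, the order from the relaxation of Natarajan et al. (2018, program (17)) has no finite ratio, even for one item. Take $v_\pm=1$ and let $\bar m\to0$, with $m$ large enough for feasibility. By a Schur complement, their bound on the expected shortage converges to

$$\max_{0\le x\le1}\Big\{\sqrt{x(1-x)}-(q-m)x\Big\}.$$

Their order therefore satisfies $q-m\to(2\beta-1)/(2\sqrt{\beta(1-\beta)})$. Its cost is at least $\tau|q-m|$, while $W^*\le\bar m\to0$. The next section shows that no efficient improvement of the relaxation can beat the ratio $R(\beta)$ unless $\mathrm P=\mathrm{NP}$.

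## 3. Using Joint Partitioned Statistics in the Multi-Item Newsvendor Problem

In this section, $\mathcal F$ consists of the distributions on $\mathbb R_+^n$ with given second-order partitioned statistics. When we allow errors in the statistics, the partition stays at the means stated in the table.

### 3.1. Value of Joint Information

Suppose the table is computed from $N$ observations. An item *splits* a set of observations if its demand is above its sample mean in one of them and below it in another.

**Proposition 3.1.** *Let the $Nn$ observed demands have a joint density. With probability one, if every set $K$ of at least two observations is split by at least $|K|$ items, then $\mathcal F$ contains only the empirical distribution.*

*Proof.* Given in Section A.2. □

For fixed $N$ and independent, identically distributed entries, the splitting condition holds with probability tending to one as $n$ grows. Problem (1) then coincides with sample average approximation.

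### 3.2. Limits of Tractability

The *average marginal* of a joint distribution is the law of the demand of a uniformly chosen item. We compare distributions in the 1-Wasserstein distance, which bounds the difference in the expected cost of every order.

**Theorem 3.2.** *Let $g_0\ne g_1$ be rational nonnegative distributions with the same profile $\theta$, and let $\eta\in(0,1)$. There are a constant $\delta>0$ and a polynomial-time algorithm as follows. Its input is a pair of 3-CNF formulas $\Psi_0,\Psi_1$, at least one of which is satisfiable. Its output is a table $T$ for $n$ items, all with profile $\theta$, and a set of at least $(1-\eta)n$ marked items, such that:*

(a) *If $\Psi_s$ is satisfiable, some distribution has statistics exactly $T$ and gives every marked item the marginal $g_s$.*

(b) *If each statistic of a distribution is within $\delta$ of its value in $T$, then its average marginal is within distance $\eta$ of a mixture of those $g_s$ for which $\Psi_s$ is satisfiable.*

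*Proof.* Given in Section A.3. □

Covariances can impose linear equations on demands, and the partition can force a linear combination of demands to be binary. Together they encode logical conditions. The main difficulty is to write down the entire table without knowing a satisfying assignment, or even which formula has one.

Theorem 3.2 leads to our main result.

**Theorem 3.3.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a rational $\beta\in(0,1)$, and let every item have $b_i=\beta$ and $h_i=1-\beta$.*

(a) *The threshold of (1) is $R(\beta)$. The orders $q_i=m_i+t(\beta)\bar m_i$ attain it.*

(b) *Fix a nondegenerate rational profile $\theta$. On instances in which every item has profile $\theta$, the threshold is $R_\theta$. On these instances, the infimum of the numbers $\Delta$ for which a polynomial-time algorithm guarantees $W(\mathbf q)\le W^*+\Delta n$ is $\Delta_\theta$.*

*Each guarantee strictly better than these remains unattainable when $\mathcal F$ is enlarged to allow a sufficiently small constant error in every statistic.*

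*Proof.* Given in Section A.4. □

Because the means are fixed, the additive statement applies equally to worst-case expected profit. With arbitrary costs and critical ratios $\beta_i$, the closed-form orders have ratio at most $\max_iR(\beta_i)$.

When exactly one formula in Theorem 3.2 is satisfiable, the exact robust order loses only $O(\eta)$ per item against full knowledge of the distribution in part (a). The loss in Theorem 3.3 is therefore due to computation.

The hardness also persists for nonsingular tables. We may mix $T$, at a small fixed weight, with the table of independent items having marginal $g_0$. Part (b) of Theorem 3.2 then holds with $\delta/2$, and the marginals in part (a) change arbitrarily little. For nondegenerate $\theta$, the smallest eigenvalue of the partitioned covariance matrix is now bounded below by a positive constant.

### 3.3. Statistics Computed from Data

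A planner may hold the observations behind the table, and so know one member of $\mathcal F$. For high critical ratios this does not improve the guarantee.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, suppose the input includes a data set whose empirical statistics form the table.*

(a) *If $\tau\le3-2\sqrt2$, the threshold is still $R(\beta)=1/(2\sqrt\tau-\tau)$.*

(b) *The number $V=\sum_i\bar m_i$ satisfies $W^*\le V\le W^*/\tau$. For no $\rho<1/\tau$ can a polynomial-time algorithm always return a number in $[W^*,\rho W^*]$.*

*Proof.* Given in Section A.5. □

## 4. Modeling Asymmetry Through Other Moments

One might hope that higher moments or different partitions avoid these limits. A *moment model* consists of:

- a closed support interval $S$ with nonempty interior and rational or infinite endpoints;
- finitely many fixed *features* $\phi_a$, including $1$ and $x$, each a right-continuous piecewise polynomial with finitely many pieces and rational coefficients and breakpoints;
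- an order $r\ge2$.

The model records every mixed moment $E\prod_{l=1}^r\phi_{a_l}(\tilde d_{i_l})$, with repeated indices allowed. The set $\mathcal F$ consists of the matching distributions on $S^n$. An item's profile is now the list of recorded moments involving that item alone. Call the model *exceptional* if $S=\mathbb R$, all features are affine, and $r\le3$.

**Theorem 4.1.** *Fix a moment model and a rational critical ratio $\beta$ common to all items.*

(a) *If the model is exceptional, Scarf's orders*

$$q_i=m_i+\sigma_i\frac{2\beta-1}{2\sqrt{\beta(1-\beta)}}$$

*have ratio at most $1.58$, where $\sigma_i$ is the standard deviation of $\tilde d_i$. The sum of Scarf's single-item bounds is at most $1.58\,W^*$.*

(b) *Otherwise, Theorem 3.2 holds for the model and rational distributions on $S$, except that unmarked items may have other profiles. Unless $\mathrm P=\mathrm{NP}$, the threshold is $1/\tau$, attained by ordering the means, and $W^*$ cannot be estimated within any constant factor in polynomial time.*

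*Proof.* Given in Section A.6. □

For example, at $\beta=0.99$, requiring demand to be nonnegative raises the threshold of the mean-covariance model from at most 1.58 to exactly 100.

## 5. Conclusion

Joint partitioned statistics can remove nearly all ambiguity about the average marginal distribution. Yet, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm turns them into a better worst-case guarantee than single-item minimax regret provides. This gives a computational reason to use regret-based orders even when the objective is maximin.

The exact threshold of the exceptional models is not determined here. Our matching upper bounds also require that no constraint couples the orders.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

The case $\bar m=0$ is trivial. By reflection and rescaling, assume $\beta\ge1/2$, $m=0$, and $\bar m=1$. Our examples have bounded support, so a final shift makes them nonnegative.

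*Upper bound.* Let $L(q)=E(\tilde z-q)^+$, so that $C_g(q)=L(q)+\tau q$. The function $L$ is convex, nonincreasing, and 1-Lipschitz, with $L(0)=1$ and $L(q)\ge q^-$. Compare an order $t\ge0$ with any order $s$.

- If $s\le0$, then $C_g(t)\le1+\tau t$ and $C_g(s)\ge\max(1,-s)+\tau s\ge\beta$.
- If $0\le s\le t$, put $l=L(s)\in[0,1]$. Then $s\ge1-l$, so
$$\frac{C_g(t)}{C_g(s)}\le\frac{l+\tau t}{l+\tau(1-l)}\le\max(t,1+\tau t).$$
- If $s>t$, put $p=(1-L(s))/s\in[0,1]$. Then $C_g(s)=1-(p-\tau)s$, and convexity gives $C_g(t)\le1-(p-\tau)t$. For $p\le\tau$ the ratio is at most one. For $p>\tau$, the bound $s\le1/p$ gives $C_g(s)\ge\tau/p$.

Therefore

$$\frac{C_g(t)}{C_g^*}\le\max\left\{t,\ \frac{1+\tau t}{\beta},\ \max_{0\le p\le1}\frac{p(1+\tau t-pt)}{\tau}\right\}.\tag{3}$$

Take $t=t(\beta)$. In the three ranges of $\beta$, the inner maximum is attained at $p=1$, $p=2\tau/\beta$, and $p=\sqrt\tau$, respectively, and equals $R(\beta)$. In the first two ranges, the second term of (3) equals $R(\beta)$ and $t\le R(\beta)$. In the third, $t=R(\beta)$ and the second term is $2\sqrt\tau\,t/\beta\le t$.

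*Lower bound.* Let $Y$ be rational with $EY^\pm\le1$. For a small rational $\gamma>0$ and a large rational $v$, put

$$a_\pm=\frac{1-(1-\gamma)EY^\pm}{\gamma},\qquad w_\pm=\frac{v-(1-\gamma)E(Y^\pm)^2}{\gamma}.$$

Let $H$ have mass $a_\pm^2/w_\pm$ at $\pm w_\pm/a_\pm$ and its remaining mass at zero. Mixing $Y$ and $H$ with weights $1-\gamma$ and $\gamma$ gives a rational distribution with profile $(0,1,v,v)$. Its cost differs from

$$E\,c(Y-q)+\beta(1-EY^+)+\tau(1-EY^-)\tag{4}$$

by $O(\gamma)(1+|q|)$, uniformly in $v$. Expression (4) is at least a positive multiple of $1+|q|$, so the relative error tends to zero uniformly in $q$. It thus suffices to work with curves of the form (4).

For $\tau\le p\le1$, let $Y$ equal $1/p$ with probability $p$ and zero otherwise. Its curve $A_p$ is nonincreasing up to $1/p$, equals $1-(p-\tau)q$ on $[0,1/p]$, and has minimum $\tau/p$. Take $p$ to be the maximizer in (3). In all three ranges $t\le1/p$, so every $q\le t$ has ratio at least $R(\beta)$ under $A_p$.

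For $q\ge t$ in the first two ranges, use $Y=-1$. Its curve has minimum $\beta$ and equals $1+\tau q$ for $q\ge-1$. In the third range use $A_1$, which has minimum $\tau$ and equals $\tau q$ for $q\ge1$. In each case the ratio is at least $R(\beta)$. □

### A.2. Proof of Proposition 3.1

Let $u_i\in\mathbb R^N$ be the centered observations of item $i$. Under any $f\in\mathcal F$, the vector $(1,\tilde{\mathbf z}^+,\tilde{\mathbf z}^-)$ lies almost surely in the range of its second-moment matrix. Hence $\tilde z_i^\pm=\langle u_i^\pm,\xi\rangle$ for some $\xi$ with coordinate sum one, and

$$\langle u_i^+,\xi\rangle\langle u_i^-,\xi\rangle=0\quad\text{for all }i.\tag{5}$$

We claim that, for almost all data satisfying the splitting condition, (5) has no solution with two or more nonzero coordinates. Fix the sign patterns of the $u_i$, the support $K$ of $\xi$, a set of $|K|$ items that split $K$, and a vanishing factor in (5) for each of them. There are finitely many such choices.

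The chosen vectors $u_i^\pm$, normalized to have sum one, have a joint density on a product of simplices. Each has a support that meets $K$. For fixed $\xi$, each equation therefore either has no solution or lowers the dimension of its simplex by one. Up to scale, $\xi$ has only $|K|-1$ parameters. The normalized vectors that admit a solution thus form a semialgebraic set of positive codimension, which proves the claim.

So $f$ is supported on the observations. Its weights minus the uniform weights solve (5) and sum to zero. By the claim, this difference vanishes. □

### A.3. Proof of Theorem 3.2

We write the reduction for general $S$, features, and order $r$, so that it also serves Section 4. For partitioned statistics, $S=\mathbb R_+$, $r=2$, and the features are $1$ and $(x-m)^\pm$. Their span contains $x$.

Let $p\in(0,1)$ be rational and $\zeta\in(0,1/4)$. A *$(p,\zeta)$-coin* consists of a rational random vector $\tilde{\mathbf y}\in S^J$, a rational affine function $\ell$, and a penalty $P\ge0$ on $S^J$, such that:

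- $\ell(\tilde{\mathbf y})$ is Bernoulli with mean $p$;
- $P$ is a linear combination of products of at most $r$ features, and $P(\tilde{\mathbf y})=0$;
- $P$ has positive infimum on each bounded subset of $\{|\ell|\le1/\zeta,\ \operatorname{dist}(\ell,\{0,1\})\ge\zeta\}$.

For small enough $\delta$, any random vector in $S^J$ whose statistics are within $\delta$ of those of $\tilde{\mathbf y}$ satisfies

$$\Pr\big(\operatorname{dist}(\ell,\{0,1\})\ge\zeta\big)\le\zeta.\tag{6}$$

Indeed, $E\ell^2\le2$ gives $\Pr(|\ell|>1/\zeta)\le\zeta/2$. The second moments confine the vector to a fixed ball with probability at least $1-\zeta/4$. Markov's inequality and $EP=O(\delta)$ bound the remaining event.

**Lemma A.1.** *For partitioned statistics and all $p,\zeta$ as above, there is a $(p,\zeta)$-coin in which every coordinate has distribution $g_0$.*

*Proof.* Under $g_0$, $|\tilde z|$ is not constant, since otherwise the common profile would force $g_1=g_0$. In particular, $\bar m>0$.

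Represent the law of $\tilde z$ by a list of $N$ equally likely values, where each value occurs at least twice and $pN$ is an integer. Let $U\subset\mathbb R^N$ be the set of all orderings of the list. Draw $\omega$ uniformly from $\{1,\dots,N\}$ and put $\tilde y_u=m+u_\omega$ for $u\in U$. The vectors in $U$ span the hyperplane of coordinate sum zero. Hence some rational affine function $\ell(\tilde{\mathbf y})$ equals the indicator of $\omega\le pN$.

Let $P(\mathbf y)$ be the squared distance from $(1,(\mathbf y-m)^+,(\mathbf y-m)^-)$ to the span of the $N$ values that this vector takes at $\tilde{\mathbf y}$. It is continuous and quadratic in the features. It suffices to show that it vanishes only on the support of $\tilde{\mathbf y}$.

If $P(\mathbf y)=0$, there is $\xi\in\mathbb R^N$ with sum one such that $(y_u-m)^\pm=\langle u^\pm,\xi\rangle$. Thus

$$\langle u^+,\xi\rangle\langle u^-,\xi\rangle=0\quad\text{for all }u\in U.\tag{7}$$

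Choose list values $a<0<a'$ and distinct positions $i,j,k,l$. Place $a,a'$ at positions $i,j$ in either order, do the same at $k,l$, and fix the other entries. The alternating sum of the four resulting equations (7) gives

$$(\xi_i-\xi_j)(\xi_k-\xi_l)=0.$$

So $\xi$ has no two disjoint pairs of unequal coordinates, and all but at most one of its coordinates are equal. For some $\lambda$ and $\omega$, we can write $\xi=\lambda e_\omega+(1-\lambda)\mathbf 1/N$, and then

$$\langle u^\pm,\xi\rangle=\lambda u_\omega^\pm+(1-\lambda)\bar m.$$

If $\lambda\ne1$, one factor in (7) equals $(1-\lambda)\bar m\ne0$. The other must vanish, so $\lambda|u_\omega|+(1-\lambda)\bar m=0$ for every $u$. This makes $|\tilde z|$ constant, a contradiction. Hence $\xi=e_\omega$. □

**Step 1: A system of equations in bits.** The PCP theorem (Arora et al. 1998) gives a constant $\gamma_0>0$ and a polynomial-time transformation of 3-CNF formulas with two properties. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $\gamma_0$ of the output clauses. Apply it to both formulas, and give them disjoint variables.

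Represent $g_0$ and $g_1$ by lists of $M$ equally likely values. Choose rationals $x_-$ and $\kappa>0$ and an integer $B$ such that both lists lie in $\{x_-+\kappa k:1\le k\le B-1\}$.

Introduce a Boolean *selector*. Represent the selector and each variable of the formulas as the sum modulo two of $r+1$ bits, called its *shares*. For $j=1,\dots,M$, introduce a real variable $x_j$, a group of $B$ bits called *digits*, and the equation

$$x_j=x_-+\kappa\cdot(\text{sum of the digits in group }j).\tag{8}$$

We impose two kinds of tests, each on a bounded number of shares and digits.

- For each clause of $\Psi_s$, a *clause test* requires that the selector differ from $s$ or that the clause be satisfied.
- One *list test* requires that the right sides of (8) form an ordering of the list named by the selector.

Suppose a test reads $k$ bits. For each pattern $a\in\{0,1\}^k$ that fails it, add a new group of $k-1$ *slack bits* and the equation

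$$(\text{Hamming distance of the }k\text{ bits from }a)-1=\text{sum of the slack bits}.\tag{9}$$

The Hamming distance is affine in the bits. Equation (9) can be satisfied exactly when the bits differ from $a$.

**Step 2: A random solution.** Suppose $\Psi_s$ is satisfiable. Set the selector to $s$, choose a satisfying assignment of $\Psi_s$, and set the other variables arbitrarily. Draw each set of shares independently and uniformly subject to its sum. Independently, let $(x_1,\dots,x_M)$ be a uniformly random ordering of list $s$. Then draw each group of digits, and finally each group of slack bits, independently and uniformly subject to its equation.

*Claim.* Every polynomial of degree at most $r$ in the bits and the features of the $x_j$ has an expectation that depends neither on $s$ nor on the assignment. This expectation is computable in polynomial time without knowing either.

To prove this, consider $k$ bits drawn uniformly with sum $L$. A product of $u$ distinct bits has conditional expectation

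$$\frac{L(L-1)\cdots(L-u+1)}{k(k-1)\cdots(k-u+1)},$$

which has degree $u$ in $L$. We can therefore average out the slack bits, and then the digits, without raising the degree. What remains is a polynomial of degree at most $r$ in the shares and the features of the $x_j$.

Any $r$ distinct shares are independent fair bits and are independent of the $x_j$. A product of features of the $x_j$ has an expectation proportional to a sum over distinct positions in the list. By inclusion-exclusion over coinciding positions, this sum is a polynomial in $M$ and in the expectations under $g_s$ of products of at most $r$ features. Those expectations are given by the common profile. Each monomial involves a bounded number of groups of bounded size, so the calculation is efficient. This proves the claim.

In particular, the mean of every bit is known, and these means belong to a finite set independent of the formulas. They lie strictly between zero and one. For digits this follows from the choice of $B$. For slack bits it holds because each test reads at least three shares, each with mean $1/2$.

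**Step 3: The items.** Fix a small $\zeta$, to be chosen below. For each bit with mean $p$, create one unmarked item for every coordinate of a $(p,\zeta)$-coin. Given the variables of Step 2, draw the coins independently, each conditioned on $\ell$ equaling its bit. For each $j$, create $D$ marked items with demand $x_j$.

The conditional expectation of any function of a coin is affine in its bit. Every recorded statistic is therefore the expectation of a polynomial covered by the claim. This gives a table $T$ that is efficiently computable and is the same for every satisfiable index and every satisfying assignment. Marked items have distribution $g_s$, which proves (a). With the coins of Lemma A.1, unmarked items have distribution $g_0$, so all items have profile $\theta$.

**Step 4: Distributions that nearly match the table.** Let $f$ have statistics within $\delta$ of $T$. Below, $K$ denotes constants that may depend on $g_0,g_1,r,\gamma_0$, but not on the formulas, the coins, or $\zeta$.

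Read $x_j$ from the first of its $D$ items, and read each bit as the value of $\ell$ on its coin. The error in each equation (8) or (9) is then an affine function of boundedly many demands. Its second moment is zero according to $T$, so it is $O(\delta)$ under $f$, with a constant depending on the coins. Likewise, each copy of $x_j$ differs from $x_j$ by $O(\sqrt\delta)$ in mean absolute value.

Count (8) among the equations of the list test. Call a test *accurate* if all its equations hold within $\zeta$ and all readings of bits in them are within $\zeta$ of $\{0,1\}$. By (6), for small enough $\delta$ each test is accurate with probability at least $1-K\zeta$.

Round every reading of a bit to the nearer of zero and one. In an accurate test, the two sides of (9) become integers that differ by at most $K\zeta<1$. They are therefore equal, and the rounded bits pass the test.

Let $G$ be the event that the list test is accurate and that, for each formula, less than a fraction $\gamma_0$ of its clause tests are inaccurate. Markov's inequality gives $\Pr(G)\ge1-K\zeta$. On $G$, let $\hat s$ be the decoded selector. The decoded assignment violates less than a fraction $\gamma_0$ of the clauses of $\Psi_{\hat s}$, so $\Psi_{\hat s}$ is satisfiable. Moreover, the rounded digits encode an ordering $(\hat x_j)$ of list $\hat s$, with $|x_j-\hat x_j|\le K\zeta$.

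Off $G$, let $(\hat x_j)$ be the list of a fixed satisfiable index. The average law of the $\hat x_j$ is then a mixture of the kind required in (b). By Cauchy–Schwarz,

$$E|x_j-\hat x_j|\le K\sqrt\zeta.$$

Choose $\zeta$ to make this at most $\eta/4$, and fix the coins. The second moments of unmarked items are now bounded by a constant. Take $D$ to be a sufficiently large constant multiple of the number of unmarked items. They then form at most a fraction $\eta$ of all items and contribute at most $\eta/2$ to the distance in (b). Finally, choose $\delta$ small enough for the preceding estimates and for the copying errors to contribute at most $\eta/4$. □

### A.4. Proof of Theorem 3.3

*Upper bounds.* Suppose each $q_i$ satisfies $C_g(q_i)\le\rho C_g^*+\Delta$ for every $g$ with the profile of item $i$. For any $f\in\mathcal F$ with marginals $f_i$,

$$C_f(\mathbf q)\le\rho\sum_iC_{f_i}^*+\Delta n\le\rho W^*+\Delta n.\tag{10}$$

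Apply this to the order in Theorem 2.1 and to the orders defining $R_\theta$ and $\Delta_\theta$. The constants involved depend only on the fixed $\beta$ and $\theta$. Rational approximations to them lose arbitrarily little.

*Lower bounds.* We use the following consequence of Theorem 3.2.

**Lemma A.2.** *Let $\rho\ge1$ and $\Delta\ge0$ be rational, and let $g_0,g_1$ be rational nonnegative distributions with profile $\theta$. Suppose no $q$ satisfies $C_{g_s}(q)\le\rho C_{g_s}^*+\Delta$ for both $s$. If a polynomial-time algorithm guarantees $W(\mathbf q)\le\rho W^*+\Delta n$ for items with profile $\theta$, then $\mathrm P=\mathrm{NP}$. The same holds if $\mathcal F$ allows a sufficiently small constant error.*

*Proof.* The costs are continuous and tend to infinity with $|q|$. The hypothesis therefore remains true with $\Delta+\mu$ in place of $\Delta$, for some rational $\mu>0$.

Suppose exactly one formula $\Psi_s$ is satisfiable. Run the algorithm on the table of Theorem 3.2, and let $\bar q$ be its average order over the marked items. Part (a) and convexity give

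$$W(\mathbf q)\ge(1-\eta)n\,C_{g_s}(\bar q).$$

Ordering a minimizer of $C_{g_s}$ for every item and using part (b) gives $W^*\le n(C_{g_s}^*+\eta)$. Both bounds also hold when errors up to $\delta$ are allowed. For small $\eta$ they imply

$$C_{g_s}(\bar q)\le\rho C_{g_s}^*+\Delta+\mu.$$

Only one index can satisfy this inequality, so we identify the satisfiable formula in polynomial time.

Now take any satisfiable formula and apply this procedure to the two formulas obtained by fixing one variable. If only one is satisfiable, the procedure finds it. If both are, either choice is acceptable. Repeating yields a satisfying assignment. Running this process with a polynomial time limit and checking its output decides 3-SAT. □

Part (a) follows from Lemma A.2 and the pairs in Theorem 2.1.

For (b), take either $1\le\rho<R_\theta$ and $\Delta=0$, or $\rho=1$ and $0\le\Delta<\Delta_\theta$. The compact intervals $\{q:C_g(q)\le\rho C_g^*+\Delta\}$, over all $g$ with profile $\theta$, have empty intersection. Two of them are therefore disjoint. They remain disjoint under small Wasserstein perturbations of the two distributions. It suffices to approximate any such $g$ by rational distributions with exactly the same profile.

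Let $\Phi=(z^+,z^-,(z^+)^2,(z^-)^2)$ and $\mathbf v=E_g\Phi$. By nondegeneracy, $\mathbf v$ is interior to the convex hull of the values of $\Phi$ on some finite set $X$ of rational demands. For small rational $\gamma$, truncation and rounding give a rational $g'$ within distance $\gamma$ of $g$ with $\|E_{g'}\Phi-\mathbf v\|\le\gamma^2$. The rational vector

$$\big(\mathbf v-(1-\gamma)E_{g'}\Phi\big)/\gamma$$

is within $\gamma$ of $\mathbf v$, so it equals $E_{g''}\Phi$ for a rational distribution $g''$ on $X$. The mixture $(1-\gamma)g'+\gamma g''$ has profile $\theta$ and converges to $g$ as $\gamma\to0$. □

### A.5. Proof of Theorem 3.4

The upper bounds follow from (2) and (10). For the lower bounds, let $\Psi_0$ be a fixed formula with a known satisfying assignment.

The distribution in Section A.3 for $s=0$ can be generated from independent seeds, each uniform on one of a fixed finite list of prime fields. Each item depends on at most a constant number $k$ of seeds. Replacing them by $2k$-wise independent seeds preserves the joint law of every pair of items, and hence the table.

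Such seeds have an explicit uniform sample space of polynomial size (Joffe 1974). For each prime, evaluate a random polynomial of degree less than $2k$ at distinct points of an extension field of polynomial size, and keep one coordinate of each value. Listing the resulting demand vectors gives a data set with statistics $T$.

Assume $\beta\ge1/2$ and use the normalization of Section A.1. For (a), let $g_0$ and $g_1$ approximate the curves $A_1$ and $A_{\sqrt\tau}$. The following bounds hold up to arbitrarily small relative errors.

- If $\Psi_1$ is unsatisfiable, then $W^*\le\tau n$ and $W(\mathbf q)\ge nA_1(\bar q)$.
- If $\Psi_1$ is satisfiable, then $W(\mathbf q)\ge nA_{\sqrt\tau}(\bar q)$. Also $W^*\le\sqrt\tau\,n$, because both curves equal $\sqrt\tau$ at $q=1/\sqrt\tau$.

A ratio below $R(\beta)$ forces $\bar q<t(\beta)$ in the first case and $\bar q>t(\beta)$ in the second. This decides $\Psi_1$.

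For (b), keep $g_0$ and obtain $g_1$ from $Y=0$ in (4). Its curve has minimum one. Up to arbitrarily small errors, $W^*\le\tau n$ if $\Psi_1$ is unsatisfiable, and $W^*\ge n$ otherwise. □

### A.6. Proof of Theorem 4.1

We treat $\beta\ge1/2$; for smaller $\beta$, reverse the signs of the deviations in the examples. We take $b_i+h_i=1$. The approximation guarantees are sums of itemwise estimates, so they also hold with other weights.

**(a)** Scarf's order for item $i$ costs at most $\sigma_i\sqrt{\beta\tau}$ under every real distribution with the given mean and variance. This follows from $E|\tilde d_i-q_i|\le\sqrt{\sigma_i^2+(q_i-m_i)^2}$.

Let $\mathbf G$ be centered Gaussian with the given covariance matrix. Let $I$ be an independent Bernoulli variable with mean $p=\min(1,4\tau)$. The demand $\mathbf m+I\mathbf G/\sqrt p$ has the required first two moments.

Choose $u$ with standard normal upper tail probability $\tau/p\in[1/4,1/2]$. The standard normal density at $u$ is at least $0.3177$. For $\sigma_i>0$, the event $A=\{I=1,\ G_i\ge\sigma_iu\}$ has probability $\tau$. Since $c(x)\ge(1_A-\tau)x$, every order for item $i$ costs at least

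$$E\big[1_A(\tilde d_i-m_i)\big]\ge0.3177\,\sigma_i\sqrt p\ge0.635\,\sigma_i\sqrt{\beta\tau}.$$

Summing proves the result for $r=2$, as $1/0.635<1.58$.

For $r=3$, let $\mathbf Z$ be the centered demand under any member of $\mathcal F$. With probability $\epsilon^3$, use the deviation $\mathbf Z/\epsilon$. Otherwise use $I\mathbf G/\sqrt p$ multiplied by $\sqrt{(1-\epsilon)/(1-\epsilon^3)}$. This mixture matches all moments through order three. Letting $\epsilon\to0$ gives the same lower bound.

**(b)** To apply Section A.3, we need only construct coins.

Suppose $S$ has a finite endpoint $a$. Choose a rational $\kappa\ne0$ with $a+\kappa\in S$, and let $I$ be Bernoulli with mean $p$. Take $\tilde y_1=a+\kappa I$, $\tilde y_2=a+\kappa(1-I)$, and $\ell=(y_1-a)/\kappa$. The penalty

$$P=(y_1-a)(y_2-a)+(y_1+y_2-2a-\kappa)^2$$

is continuous and nonnegative on $S^2$, and it vanishes only at the two intended points.

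Suppose instead that $S=\mathbb R$. Let $\chi$ be a nonaffine feature or, if there is none, let $\chi(x)=x^2$. In the latter case $r\ge4$. In both cases, all second moments of the demands and their $\chi$-values are recorded.

For each $x\notin\{0,1\}$, there are rationals $\alpha,\kappa$ such that $\chi$ is continuous at $\alpha+\kappa x$ and

$$\chi(\alpha+\kappa x)\ne(1-x)\chi(\alpha)+x\chi(\alpha+\kappa).$$

To see this, suppose first that some piece of $\chi$ is nonaffine. Place the three arguments in an interval of strict convexity or concavity. Otherwise, two adjacent pieces are different affine functions. Place two arguments inside one piece and the third inside the other, away from any point where the two functions agree. These are open conditions on $(\alpha,\kappa)$, so rational values exist.

The function

$$(y-\alpha-\kappa y_0)^2+\big(\chi(y)-(1-y_0)\chi(\alpha)-y_0\chi(\alpha+\kappa)\big)^2$$

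is now bounded away from zero for $y_0$ near $x$, uniformly in $y$. Finitely many such neighborhoods cover the compact set $\{|x|\le1/\zeta,\ \operatorname{dist}(x,\{0,1\})\ge\zeta\}$. Take $\tilde y_0=I$ and one coordinate $\alpha+\kappa I$ for each neighborhood. With $\ell=y_0$ and $P$ the sum of the displayed functions, this is a coin. Theorem 3.2 and Lemma A.2 therefore extend to the model, with other profiles allowed for unmarked items.

It remains to compute the threshold. Ordering the means has ratio $1/\tau$ by (2) and (10).

For the converse, let $\Phi(x)$ list all products of at most $r$ features, including the constant. Choose a rational interior point $x_0$ of $S$ that is not a breakpoint. For a small rational $\gamma$, let $Z$ equal $1$ with probability $1-\gamma$ and $1-1/\gamma$ otherwise. Since $EZ=0$, for small rational $\epsilon>0$ we have

$$E\Phi(x_0+\epsilon Z)-\Phi(x_0)=O(\epsilon^2).$$

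Fix rational points $a_j\in S$ whose images form a basis of the span of $\Phi(S\cap\mathbb Q)$. The difference above equals $\sum_j\nu_j\Phi(a_j)$, with rational $\nu_j=O(\epsilon^2)$ and $\sum_j\nu_j=0$. Add masses $\nu_j^+$ at the $a_j$ to the point mass at $x_0$. Add masses $\nu_j^-$ at the $a_j$ to the law of $x_0+\epsilon Z$. Normalizing gives rational distributions $g_0,g_1$ with the same profile and positive variance. They satisfy

$$C_{g_0}^*=O(\epsilon^2),\qquad C_{g_0}(q)\ge\tfrac\tau2|q-x_0|,$$

$$C_{g_1}(x_0)=(1-\gamma)\epsilon+O(\epsilon^2),\qquad C_{g_1}(x_0+\epsilon)=\tau\epsilon+O(\epsilon^2).$$

As $\epsilon\to0$, the ratio under $g_0$ tends to infinity uniformly over orders with $|q-x_0|\ge\gamma\epsilon$. All other orders have ratio at least $(1-2\gamma)/\tau-o(1)$ under $g_1$. Lemma A.2 therefore excludes every ratio below $1/\tau$.

Finally, (2) gives $C_{g_1}^*\ge\tau(1-\gamma)\epsilon-O(\epsilon^2)$. Take $\Psi_0$ satisfiable and $\eta=\epsilon^2$. Then $W^*=O(\epsilon^2n)$ if $\Psi_1$ is unsatisfiable, and $W^*=\Omega(\epsilon n)$ if it is satisfiable. For small enough $\epsilon$, an estimate within any given constant factor would decide $\Psi_1$. □
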